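\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Sh}{\widehat{\mathbf{\Sigma}}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\Mo}{\mathbf{M}^\circ}
\newcommand{\Vh}{\widehat{\mathbf{V}}}
\newcommand{\Vo}{\mathbf{V}^\circ}
\newcommand{\Oh}{\widehat{\mathbf{\Omega}}}
\newcommand{\Oo}{\mathbf{\Omega}^\circ}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LR}{\mathrm{LR}}
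\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Instrumental variables with an arbitrary first stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient tests that are robust to weak instruments rest on a joint normal approximation for the sample moments and the first stage. We show that the first-stage half of this approximation is unnecessary. For independent observations, and with no condition on the law of the endogenous covariates, we couple the sample to a model in which the moments are exactly Gaussian and independent of the conditioning statistics. With $k$ bounded instruments and $n$ samples, the coupling error is of order $(k^3/n)^{1/4}$ up to logarithms, and this order cannot be improved. We deduce a finite-sample coverage guarantee for the conditional likelihood ratio confidence set that is uniform over all first stages. It applies to over-identified, heteroskedastic and nonlinear models, and we extend it to allow exogenous covariates. The score test has no such guarantee.
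\end{abstract}

\section{Introduction}

An instrumental variable (IV) model has two parts. The exclusion restriction says that the products $Z_i\varepsilon_i$ of instruments and errors have mean zero. The first stage relates the instruments to the endogenous covariates $X_i$, and the analyst usually knows little about it. The Anderson--Rubin test~\cite{AR} uses only the exclusion restriction, so it is valid for any first stage, but it is inefficient when the instruments outnumber the covariates. Kleibergen's score test~\cite{Kle} and Moreira's conditional likelihood ratio (CLR) test~\cite{Mor} recover efficiency by using the observed first stage to decide which moments matter. With one endogenous covariate and homoskedastic Gaussian errors, the CLR test has power close to a two-sided envelope~\cite{AMS}.

These tests are justified by the Gaussian limit of Staiger and Stock~\cite{SS}, in which the moments and the first stage are jointly normal with a consistently estimable covariance. Mikusheva~\cite{Mik} proved uniform asymptotic validity of the homoskedastic CLR test. Andrews and Guggenberger~\cite{AG17,AG19} treated the generalized method of moments (GMM). For i.i.d.\ data, their CLR test needs only $2+\gamma$ bounded moments for the moment functions and their derivatives. There are also asymptotic results for functional nuisance parameters~\cite{AM}, for permutation and rank versions of the tests~\cite{Tuv,ASo}, and for a number of instruments $k$ with $k^3/n\to0$~\cite{ASt,NW}. All of this work restricts the distribution of the first stage. Such restrictions are a practical concern. Dufour and Taamouti~\cite{DT} stress that the first stage may be misspecified, and Young~\cite{You} finds that published IV results often depend on one or two observations or clusters.

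Xia, Wainwright and Newey~\cite{XWN} take a different route. They assume that the vectors $Z_i\varepsilon_i$ are independent and bounded, leave the covariates unrestricted, and obtain non-asymptotic confidence intervals in the just-identified case. They leave open the over-identified case, GMM, and confidence intervals with exogenous covariates. Their intervals, like the non-asymptotic procedures in~\cite{Hor,GR}, are derived from the distribution of the sample moments alone. An efficient test in an over-identified model must use more than this. It is therefore natural to ask whether efficiency requires assumptions on the first stage.

\subsection{Our contributions}

We show that independence across observations is enough. Our main result (Theorem~\ref{thm:main}) couples the sample moments to a Gaussian vector that is exactly independent of close copies of the orthogonalized first stage and its sample covariance. The covariates need not have any moments or be identically distributed. The first stage need not obey a central limit theorem, and its sample covariance need not obey a law of large numbers. Theorem~\ref{thm:lower} shows that the coupling error is optimal up to a logarithmic factor, in both the sample size and the number of instruments.

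Theorem~\ref{thm:clr} then bounds the coverage error of the CLR confidence set, uniformly over all first stages, in linear IV and in GMM. Corollary~\ref{cor:exog} allows exogenous covariates, and Corollary~\ref{cor:scalar} sharpens the univariate correction of~\cite{XWN} in large samples. Proposition~\ref{prop:hard} marks the limits of these results. The score test can fail under our assumptions, and the CLR test can fail if the covariates are dependent across observations.

The proof uses several known ideas. Separating rare large summands from the rest goes back at least to Kolmogorov~\cite{Kol}. We define ``large'' through a population version of the robust scatter matrices of Maronna~\cite{Mar} and Kent and Tyler~\cite{KT}. The remaining summands are handled by the martingale embedding method of Eldan, Mikulincer and Zhai~\cite{EMZ}. Our lower bound uses a lattice obstruction, as does Zhai's~\cite{Zha} for ordinary sums.

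\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For positive semidefinite (PSD) matrices, $\A\approx_\gamma\B$ means $e^{-\gamma}\B\preceq\A\preceq e^{\gamma}\B$. The number $r_\delta$ is the two-sided normal critical value at level $\delta$. Unless stated otherwise, $c_0,c_1,N_0$ and $C$ are universal positive constants, and $C$ may change between occurrences.

\subsection{Paper organization}

Section~\ref{sec:back} defines the model and the test. Section~\ref{sec:main} states the main results, Section~\ref{sec:hard} describes two hard ensembles, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Moments and the orthogonalized first stage}

In the linear model we observe $y_i\in\R$, $X_i\in\R^d$ and $Z_i\in\R^k$, with $k\ge d$ and
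\[
y_i=\ip{X_i}{\beta^*}+\varepsilon_i,\qquad \E[Z_i\varepsilon_i]=0 .
\]
The moment function is $g_i(\beta)=Z_i(y_i-\ip{X_i}{\beta})$, and its negative Jacobian is $G_i(\beta)=Z_iX_i^T$. In GMM, $g_i(\beta)\in\R^k$ is a general function with $\E g_i(\beta^*)=0$, and $G_i(\beta)\in\R^{k\times d}$ is again its negative Jacobian. Coverage depends only on $g_i:=g_i(\beta^*)$ and $G_i:=G_i(\beta^*)$, so we treat both cases together. The index $i$ may label a cluster.

Identify $G_i$ with the vector of its stacked columns, and put $H_i=(g_i,G_i)\in\R^m$, where $m=k(d+1)$. Define
\[
U=\sum_{i=1}^n g_i,\qquad \Sh=\sum_{i=1}^n g_ig_i^T,\qquad \Mh=\sum_{i=1}^n H_iH_i^T .
\]
Regressing $G_i$ on $g_i$ gives the coefficient $\widehat\Th=(\sum_iG_ig_i^T)\Sh^{-1}$. The \emph{orthogonalized first stage}~\cite{Kle} and its residual covariance are
\[
D=\sum_{i=1}^n(G_i-\widehat\Th g_i),\qquad
\Vh=\sum_{i=1}^n(G_i-\widehat\Th g_i)(G_i-\widehat\Th g_i)^T .
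\]
The matrix $\Vh$ is a Schur complement of $\Mh$. With $w_i=1-g_i^T\Sh^{-1}U$, we have
\begin{equation}\label{eq:ls}
D=\sum_iw_iG_i,\qquad \sum_iw_ig_i=0,\qquad
\Vh\preceq\sum_i(G_i-\Th g_i)(G_i-\Th g_i)^T\quad\text{for every }\Th .
\end{equation}
In the Gaussian limit, $U$ and $D$ are uncorrelated and hence independent. This is what allows critical values to be computed conditionally on $D$.

\subsection{The conditional likelihood ratio test}\label{sec:clr}

For $s\in\R^k$ and $T\in\R^{k\times d}$, let
\[
\LR(s,T)=\|s\|^2-\lambda_{\min}\big([s,T]^T[s,T]\big),
\]
and let $q_\delta(T)$ be the $(1-\delta)$-quantile of $\LR(\zeta,T)$ for $\zeta\sim N(0,\I_k)$. The first stage is scaled by the $d\times d$ matrix $\Oh$ given by
\begin{equation}\label{eq:omega}
a^T\Oh a=\frac1k\min_{t\in\R}\sum_{i=1}^n\big\|\Sh^{-1/2}(G_ia-tg_i)\big\|^2,\qquad a\in\R^d .
\end{equation}
Let $\widehat\tau^2=\lambda_{\max}\big((\Oh\otimes\Sh)^{-1}\Vh\big)$. This index tends to one in the classical homoskedastic weak-instrument limit. Bounding the eigenvalue by the trace and using~\eqref{eq:ls} shows that $\widehat\tau^2\le kd$ always. For a fixed cap $\tau\in[1,\infty]$, set
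\[
\Oh_\tau=\max\{1,\widehat\tau^2/\tau^2\}\,\Oh,\qquad S=\Sh^{-1/2}U,\qquad T=\Sh^{-1/2}D\,\Oh_\tau^{-1/2}.
\]
The confidence set $\mathcal C_\delta$ consists of those $\beta$ for which $\LR(S,T)\le q_\delta(T)$, with all statistics evaluated at $\beta$. We put $T=0$ if $\Oh$ is singular, and we retain $\beta$ if $\Sh$ is singular.

For $\tau=\infty$ this is the test of Andrews and Guggenberger~\cite{AG19}, with uncentered covariances and without their eigenvalue adjustment. A cap such as $\tau=2$ changes it only when $\widehat\tau>2$. Its appeal is that it reduces asymptotically to Moreira's test for homoskedastic weak instruments, and to an efficient test for strong instruments.

\section{Main results}\label{sec:main}

Let $\Sig=\sum_i\E[g_ig_i^T]$, assumed invertible. We impose two conditions:
\begin{subequations}\label{eq:ass}
\begin{gather}
\text{the pairs $(g_i,G_i)$ are independent, and $\E g_i=0$ for each $i$;}\label{eq:ind}\\
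\|(\Sig/n)^{-1/2}g_i\|\le b\quad\text{almost surely for each $i$.}\label{eq:bdd}
\end{gather}
\end{subequations}
The conditional law of $G_i$ given $g_i$ is arbitrary. We write
\[
h=b/\sqrt n,\qquad L=\log(1/h),
\]
and suppose throughout that $h\le1/2$. If the coordinates of $g_i$ are bounded and the eigenvalues of $\Sig/n$ are bounded below, then $b\asymp\sqrt k$.

\subsection{A Gaussian coupling for every first stage}

\subsubsection{A non-asymptotic bound}

In the next statement, $G_i$ may be any random vector in $\R^{m-k}$.

\begin{theorem}\label{thm:main}
Suppose that conditions~\eqref{eq:ass} hold and $mh\le c_0$. On an extension of the probability space there are a vector $\xi\sim N(0,\I_k)$ and a pair $(D^\circ,\Mo)$ \emph{independent of $\xi$} such that, with probability at least $1-h$,
\begin{subequations}
\begin{gather}
\|\Sig^{-1/2}U-\xi\|\le\omega,\qquad (D-D^\circ)(D-D^\circ)^T\preceq\omega^2\,\Vh,\label{eq:cA}\\
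\Mh\approx_\gamma\Mo,\qquad \Sh\approx_\gamma\Sig,\label{eq:cB}
\end{gather}
\end{subequations}
where $\omega=C\sqrt{mh}\,L^2$ and $\gamma=C\sqrt{hL}$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

\paragraph{Some remarks:}
The second bound in~\eqref{eq:cA} says that every linear function of $D$ is within $\omega$ of its own sample standard errors of the same function of $D^\circ$. No eigenvalue condition is needed, and $\Vh$ may be singular.

The theorem says nothing about the law of $(D^\circ,\Mo)$. If the covariates are Cauchy, or only a bounded number of units are treated, then $D^\circ$ is far from normal and $\Mo$ stays random in the limit. What survives is independence from the moments, and this is all that a conditional critical value uses.

The rate comes from a trade-off. Revealing the $N$ most influential observations moves the standardized moments by about $h\sqrt N$. Each remaining observation has leverage at most of order $m/N$, so a Gaussian approximation to their sum costs about $\sqrt m\sqrt{m/N}$. The two terms agree at $N=m/h$.

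\subsubsection{A matching lower bound}

When $d$ is fixed and $b\asymp\sqrt k$, the error in Theorem~\ref{thm:main} is $(k^3/n)^{1/4}$ up to logarithms. A judge design with a rare treatment attains this order. Divide $n=kN^2$ units into $k$ groups of equal size, and let
\begin{equation}\label{eq:groups}
Z_i=e_j\ \text{ for $i$ in group $j$},\qquad \varepsilon_i\ \text{ i.i.d.\ uniform on }\{-1,1\}.
\end{equation}
Let $X_i=B_i\mathbf 1\{\varepsilon_i=1\}$, where the $B_i$ are i.i.d.\ Bernoulli$(2/N)$ and independent of the errors. Here $b=\sqrt k$, $h=1/N$ and $m=2k$.

\begin{theorem}\label{thm:lower}
Consider this ensemble with any $k\ge1$ and $N\ge N_0$. Let $\xi\sim N(0,\I_k)$ and $D^\circ$ be independent of each other, and coupled to the data in any way. Then the bounds~\eqref{eq:cA} with
\[
\omega=c_1\sqrt{kh}=c_1(k^3/n)^{1/4}
\]
hold together with probability at most $1/2$.
\end{theorem}
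\noindent The proof is in Appendix~\ref{app:lower}. Thus, up to logarithms, $k^3/n\to0$ is exactly the range in which the conditional Gaussian model approximates every first stage in the sense of~\eqref{eq:cA}.

\subsection{Computable confidence sets}

\subsubsection{Over-identified models and GMM}

\begin{theorem}\label{thm:clr}
Under conditions~\eqref{eq:ass}, for every $\tau\in[1,\infty]$ and $\delta\in(0,1)$,
\[
\big|\PP[\beta^*\in\mathcal C_\delta]-(1-\delta)\big|
\le C\min\{\tau,\sqrt{kd}\}\;d^{3/2}\Big(\frac{kb}{\sqrt n}\Big)^{1/2}\log^2\Big(\frac{\sqrt n}{b}\Big).
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:clr}.

The right side involves neither the strength of the instruments nor any other feature of the covariates, and the procedure does not use $b$. The bound is two-sided, so robustness is not bought by over-coverage. For a fixed finite $\tau$, fixed $d$ and $b\asymp\sqrt k$, it vanishes when $k^3\log^8(n)/n\to0$. Up to the logarithm, this is the growth rate that the asymptotic theory~\cite{ASt,NW} allows under moment assumptions on the first stage.

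For fixed $k$ and $d$, boundedness is needed only for the rate. Coverage tends to $1-\delta$ whenever~\eqref{eq:ind} holds and the vectors $\Sig^{-1/2}g_i$ satisfy the Lindeberg condition (Appendix~\ref{app:lind}). This is the usual condition for the Anderson--Rubin test.

\subsubsection{Exogenous covariates}

Now let $y_i=\ip{X_i}{\beta^*}+\ip{W_i}{\alpha^*}+\varepsilon_i$, where $W_i\in\R^p$, $\E[Z_i\varepsilon_i]=0$ and $\E[W_i\varepsilon_i]=0$. Let $\dot Z_i$, $\dot X_i$ and $\dot\varepsilon_i$ be the residuals from the sample regressions of $Z_i$, $X_i$ and $y_i-\ip{X_i}{\beta}$ on $W_i$. Let $\ddot X_i$ be the residuals from regressing $\dot X_i$ on $\dot\varepsilon_i$. Form $\mathcal C_\delta$ as in Section~\ref{sec:clr} from the pairs $(\dot Z_i\dot\varepsilon_i,\dot Z_i\dot X_i^T)$, with the scale $\sum_i\ddot X_i\ddot X_i^T/\sum_i\dot\varepsilon_i^2$ in place of $\Oh_\tau$.

\begin{corollary}\label{cor:exog}
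Suppose that the observations are independent and the triples $(Z_i,W_i,\varepsilon_i)$ are identically distributed, with norm at most $K$. Suppose that $\E[W_iW_i^T]\succeq\I/K$ and $\E[\varepsilon_i^2\widetilde Z_i\widetilde Z_i^T]\succeq\I/K$, where $\widetilde Z_i$ is the population residual of $Z_i$ on $W_i$. Then for $n\ge2$ and every law of the endogenous covariates,
\[
\big|\PP[\beta^*\in\mathcal C_\delta]-(1-\delta)\big|\le C(k,d,p,K)\,n^{-1/4}\log^2n .
\]
\end{corollary}
\noindent The proof is in Appendix~\ref{app:exog}.

\subsubsection{The univariate setting}

Let $k=d=1$, with no exogenous covariates. Write $t_n$ for the absolute $t$-ratio of the IV estimate at $\beta^*$, using the sandwich standard error of~\cite{XWN}. Their strength measure $\kappa_n$ is the sample standard deviation of $\{Z_iX_i\}$ divided by $\sqrt n$ times its absolute sample mean. Set $t_n=1/\kappa_n=0$ if this mean vanishes.

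\begin{corollary}\label{cor:scalar}
Let $\mathcal R\subset[0,\infty]^2$ be closed, and stable under increasing either coordinate. Along any sequence of laws satisfying~\eqref{eq:ass} with $h\to0$,
\[
\limsup_{n\to\infty}\PP\big[(t_n,1/\kappa_n)\in\mathcal R\big]
\le\sup_{\mu\in[0,\infty]}\PP\big[\big(|\xi(1+\xi/\mu)|,\,|\mu+\xi|\big)\in\mathcal R\big],\qquad\xi\sim N(0,1).
\]
\end{corollary}
\noindent The proof is in Appendix~\ref{app:scalar}.

The right side is the size of the rule in the Gaussian model with perfect endogeneity, where $\kappa_n^{-2}$ plays the role of the first-stage $F$-statistic. The Gaussian calibrations of Lee, McCrary, Moreira and Porter~\cite{LMMP} therefore apply to every independent first stage. By their computation, one obtains asymptotic coverage of at least $95\%$ by reporting the ordinary interval when $\kappa_n^{-2}\ge104.7$ and the whole line otherwise. At this threshold, the factor $(1-r_\delta\kappa_n)^{-1}$ of~\cite{XWN}, which also guards against dependent covariates, widens the interval by about $24\%$.

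\section{Two hard ensembles}\label{sec:hard}

Theorem~\ref{thm:clr} uses both the independence of the observations and the stability of the CLR test under small perturbations. Neither can be dropped. For $d=1$, the score test rejects when $\ip{S}{v}^2>r_\delta^2$, where $v$ is the unit vector in the direction of $\Sh^{-1/2}D$.

\begin{proposition}\label{prop:hard}
Fix $d=1$ and $k\ge2$.
\begin{enumerate}
\item[(a)] There are linear IV models satisfying~\eqref{eq:ass} with $h\to0$ in which the score test rejects $\beta^*$ with probability tending to $\PP[\chi^2_k>r_\delta^2]$.
\item[(b)] There are linear IV models with instruments and errors as in~\eqref{eq:groups}, and dependent covariates, in which the CLR test rejects $\beta^*$ with probability tending to $\PP[\chi^2_k>r_\delta^2]$.
\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:hard}.

The limit tends to one as $k$ grows. In part (a) the sample first stage is exactly zero, so the direction of $D$ is set by the orthogonalization term, which points along $U$. The score test uses this direction however small $D$ is, whereas the CLR test reverts to the Anderson--Rubin test. The two tests are both exact in the Gaussian model, but only one of them is robust to the first stage.

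\section{Discussion}\label{sec:disc}

For independent observations, conditional inference needs a normal approximation for the moments alone. We have determined the accuracy of the resulting Gaussian model up to logarithms, and used it to obtain finite-sample guarantees in the three settings left open in~\cite{XWN}.

Several questions remain. Theorem~\ref{thm:lower} concerns the coupling, and we do not know whether the rate in Theorem~\ref{thm:clr} is sharp for the CLR test itself. We have not tracked constants, so the bounds are not numerical certificates, and Corollary~\ref{cor:exog} does not track the number of exogenous covariates. Our results concern coverage only. With a heavy-tailed first stage one may gain power by transforming each $G_i$ before use, which the theory permits, and the best transformation is not known. Finally, Proposition~\ref{prop:hard}(b) leaves room for an extension to weakly dependent data.

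\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the vector and matrix Bernstein inequalities (V) and (M), stated in Appendix~\ref{app:aux}, and two lemmas. For a PSD matrix $\A$, define
\[
\ell_\A(x)=\sup_v\{2\ip vx-v^T\A v\}.
\]
This equals $x^T\A^{+}x$ on the range of $\A$ and is infinite elsewhere. When it is finite, $xx^T\preceq\ell_\A(x)\A$.

\begin{lemma}\label{lem:ell}
For any random vectors $H_1,\dots,H_n$ in $\R^m$ and any $h>0$, there is a deterministic PSD matrix $\Lam$ such that
\[
\sum_i\E\Big[\frac{H_iH_i^T}{1+\ell_\Lam(H_i)}\Big]=\frac{\Lam}{h}
\qquad\text{and}\qquad
\sum_i\PP[\ell_\Lam(H_i)>1]\le\frac{2m}{h}.
\]
\end{lemma}

The second lemma extends Theorem~1 of~\cite{EMZ} to higher moments and non-identical summands, by the method of that paper. Write $\|Y\|_{(r)}=(\E\|Y\|^r)^{1/r}$.

\begin{lemma}\label{lem:emb}
Let $r\ge2$ be an integer. Let $\Delta_i\in\R^m$ be independent and zero-mean, with $\|\Delta_i\|\le B$ and $\sum_i\E\|\Delta_i\|^2\le B^2e^r$. Then $\sum_i\Delta_i$ can be coupled to a zero-mean Gaussian vector $Y$ with the same covariance so that $\|\sum_i\Delta_i-Y\|_{(r)}\le CB\sqrt m\,r^2$.
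\end{lemma}

\subsection{Main argument}

Replacing $g_i$ by $\Sig^{-1/2}g_i$ leaves $D$ and $\Vh$ unchanged, so assume $\Sig=\I$ and $\|g_i\|\le h$. ``With high probability'' (w.h.p.) means outside an event of probability at most $Ch^2$. Since $m\le1/h$, inequalities (V) and (M) hold w.h.p.\ with $t=3L$. We use a bounded number of such events, so the total failure probability is at most $h$ if $c_0$ is small. To begin, w.h.p.
\begin{equation}\label{eq:basic}
\|\Sh-\I\|\le Ch\sqrt L,\qquad\|U\|\le C\sqrt{kL}.
\end{equation}

\paragraph{Revealing the heavy observations:}
Take $\Lam$ from Lemma~\ref{lem:ell}. Call $i$ \emph{heavy} if $\ell_\Lam(H_i)>1$, and \emph{light} otherwise. Let $\cG_i$ be generated by $H_i\mathbf 1\{i\text{ heavy}\}$, and let $\cG$ be generated by all the $\cG_i$. Given $\cG$, the $H_i$ are independent. The heavy ones are constant, and the light ones satisfy $H_iH_i^T\preceq\Lam$, so all conditional moments are finite. Write $\Eb$ for expectation given $\cG$, and define
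\[
\Mo=\Eb\,\Mh,\qquad\Sig^\circ=\Eb\,\Sh,\qquad\bar g_i=\Eb g_i .
\]
For any function $f$, the variable $\Eb f(H_i)$ is $\cG_i$-measurable, so these variables are independent across $i$.

The matrices $\Eb[H_iH_i^T/(1+\ell_\Lam(H_i))]$ lie between $0$ and $\Lam$, their means add up to $\Lam/h$, and their sum is at most $\Mo$. Applying (M) to them, and to the matrices $\Eb[g_ig_i^T]$, gives w.h.p.
\begin{equation}\label{eq:G1}
\Lam\preceq2h\Mo,\qquad\|\Sig^\circ-\I\|\le Ch\sqrt L .
\end{equation}
Let $p_i=\PP[i\text{ heavy}]$. When $i$ is light, $\bar g_i$ equals a fixed vector $\mu_i$ with $(1-p_i)\mu_i=-\E[g_i\mathbf 1\{i\text{ heavy}\}]$. Hence $\E\|\bar g_i\|\le2hp_i$. Since $\|\bar g_i\|\le h$, it follows that $\sum_i\E\|\bar g_i\|^2\le2h^2\sum_ip_i\le4mh$. By (V) and the scalar case of (M), w.h.p.
\begin{equation}\label{eq:G2}
\Big\|\sum_i\bar g_i\Big\|\le C\sqrt{mhL},\qquad\sum_i\|\bar g_i\|^2\le8mh .
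\end{equation}
The event on which~\eqref{eq:G1} and~\eqref{eq:G2} hold belongs to $\cG$. Off this event, draw $\xi$ afresh and set $D^\circ=0$. From now on we work on this event, conditionally on $\cG$.

\paragraph{The sample covariance:}
Only light observations contribute to $\Mh-\Mo$, and by~\eqref{eq:G1} they satisfy $H_iH_i^T\preceq2h\Mo$. So (M) gives $\Mh\approx_\gamma\Mo$ w.h.p. Together with~\eqref{eq:basic}, this proves~\eqref{eq:cB}.

\paragraph{Linearizing $D$:}
Let $\Th^\circ=\Eb[\sum_iG_ig_i^T](\Sig^\circ)^{-1}$, and let
\[
\Vo=\Eb\sum_i(G_i-\Th^\circ g_i)(G_i-\Th^\circ g_i)^T
\]
be the corresponding Schur complement of $\Mo$. Almost surely $G_i-\Th^\circ g_i=(\Vo)^{1/2}R_i$ for a unique $R_i$ in the range of $\Vo$. By construction and~\eqref{eq:G1},
\begin{equation}\label{eq:R}
\Eb\sum_iR_iR_i^T\preceq\I,\qquad\Eb\sum_iR_ig_i^T=0,\qquad\|R_i\|^2\le2h\ \text{ for light }i .
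\end{equation}
By~\eqref{eq:ls},
\begin{equation}\label{eq:lin}
D=(\Vo)^{1/2}\Big\{\sum_iR_i-\Big(\sum_iR_ig_i^T\Big)\Sh^{-1}U\Big\}.
\end{equation}
The matrix $\sum_iR_ig_i^T$ equals the sum of its conditionally centered terms. These have Frobenius norm at most $Ch^{3/2}$ and total variance at most $h^2m$. By (V), its norm is at most $Ch\sqrt{mL}$ w.h.p. In view of~\eqref{eq:basic}, the second term in the braces has norm at most $CmhL\le C\sqrt{mh}\,L$.

\paragraph{Gaussian approximation:}
Put $\bar R_i=\Eb R_i$ and $\Delta_i=(g_i-\bar g_i,\,R_i-\bar R_i)$. These vectors vanish for heavy $i$, and they satisfy $\|\Delta_i\|\le4\sqrt h$ and $\sum_i\Eb\|\Delta_i\|^2\le2m$. Apply Lemma~\ref{lem:emb} with $r=\lceil2L\rceil$, followed by Markov's inequality. We obtain a conditionally Gaussian vector $(Y_1,Y_2)$ with the covariance of $\sum_i\Delta_i$, such that w.h.p.
\begin{equation}\label{eq:Y}
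\Big\|\sum_i\Delta_i-(Y_1,Y_2)\Big\|\le C\sqrt{mh}\,L^2 .
\end{equation}
Optimal couplings for the cost $\|x-y\|^r$ can be chosen measurably in their marginals~\cite[Corollary 5.22]{Vil}, so this construction is measurable in $\cG$.

The covariance of $Y_1$ is $\mathbf\Xi=\Sig^\circ-\sum_i\bar g_i\bar g_i^T$. By~\eqref{eq:G1} and~\eqref{eq:G2},
\[
\|\mathbf\Xi^{1/2}-\I\|_F\le\|\mathbf\Xi-\I\|_F\le C\sqrt{mh}\le1/2 .
\]
Set $\xi=\mathbf\Xi^{-1/2}Y_1$. By~\eqref{eq:R},
\[
\A:=\Eb[Y_2\xi^T]=-\Big(\sum_i\bar R_i\bar g_i^T\Big)\mathbf\Xi^{-1/2}.
\]
Jensen's inequality gives $\sum_i\bar R_i\bar R_i^T\preceq\I$, and so $\|\A\|_F^2\le2\sum_i\|\bar g_i\|^2\le16mh$. By Gaussian concentration, w.h.p.
\begin{equation}\label{eq:small}
\|Y_1-\xi\|+\|\A\xi\|\le C\sqrt{mhL}.
\end{equation}
Now define
\[
D^\circ=(\Vo)^{1/2}\Big\{\sum_i\bar R_i+Y_2-\A\xi\Big\}.
\]
Given $\cG$, the vector $\xi$ is standard normal, and it is jointly Gaussian and uncorrelated with $Y_2-\A\xi$. Hence $\xi$ is independent of $(\cG,D^\circ)$, and in particular of $(D^\circ,\Mo)$.

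Combining~\eqref{eq:G2} and~\eqref{eq:lin}--\eqref{eq:small} gives $\|U-\xi\|\le C\sqrt{mh}L^2$, and $D-D^\circ=(\Vo)^{1/2}e$ with $\|e\|\le C\sqrt{mh}L^2$. Schur complements are monotone, so~\eqref{eq:cB} implies $\Vo\preceq e^\gamma\Vh$. This proves~\eqref{eq:cA}.\qed

\subsection{Proof of Lemma~\ref{lem:ell}}

Define $\Phi(\A)=h\sum_i\E[H_iH_i^T/(1+\ell_\A(H_i))]$. Each integrand lies between $0$ and $\A$, and $\Phi$ is monotone in the PSD order. By dominated convergence, $\Phi(s\I)/s\to0$ as $s\to\infty$. So we may choose $\A_0=s\I$ with $\Phi(\A_0)\preceq\A_0$.

Put $\A_{j+1}=\{\A_j+\Phi(\A_j)\}/2$. If $\Phi(\A_j)\preceq\A_j$, then
\[
\Phi(\A_{j+1})\preceq\Phi(\A_j)\preceq\A_{j+1}\preceq\A_j .
\]
Thus the $\A_j$ are positive definite and decrease to a PSD limit $\Lam$. Interchanging suprema shows that $\ell_{\A_j}\uparrow\ell_\Lam$ pointwise. Hence $\Phi(\A_j)\to\Phi(\Lam)$, and $\Phi(\Lam)=\Lam$. Finally,
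\[
\frac h2\sum_i\PP[\ell_{\A_j}(H_i)>1]\le h\sum_i\E\frac{\ell_{\A_j}(H_i)}{1+\ell_{\A_j}(H_i)}=\tr\big(\A_j^{-1}\Phi(\A_j)\big)\le m .
\]
Letting $j\to\infty$ gives the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:emb}}

Take $B=1$. We may assume that each $\Delta_i$ has finite support. Indeed, its conditional expectations on fine finite partitions satisfy the same hypotheses and converge uniformly, and the $r$-Wasserstein distance passes to the limit.

\paragraph{Embedding:}
Reveal whether $\Delta_i$ equals its first atom, then whether it equals its second, and so on. The conditional means form a martingale with two-point steps. As in~\cite{Dub}, realize each step by a scalar Brownian motion that runs along the segment joining the two values until it hits an endpoint. This gives $\Delta_i=\int_0^\infty v_i(t)\,d\mathcal W_i(t)$, where the processes are independent across $i$, the paths stay in the unit ball, and $\|v_i(t)\|=\mathbf 1\{t<\sigma_i\}$ for a stopping time $\sigma_i$.

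By the It\^o isometry, $\E\sigma_i=\E\|\Delta_i\|^2$, and at every time the conditional expectation of the remaining time is at most one. Repeated use of Markov's inequality gives $\PP[\sigma_i>2j]\le2^{-j}\E\sigma_i$ for $j\ge1$. Hence $N_t=\sum_i\mathbf 1\{t<\sigma_i\}$ satisfies
\begin{equation}\label{eq:tail}
\E N_t\le e^r2^{1-t/2}\le e^{-t/10}\qquad\text{for }t\ge6r .
\end{equation}

Let $\Q_t=\sum_iv_i(t)v_i(t)^T$ and $\bar\Q_t=\E\Q_t$. By the representation theorem for continuous martingales, on an extension of the space there is a Brownian motion $\mathcal W$ in $\R^m$ with $\sum_i\Delta_i=\int\Q_t^{1/2}d\mathcal W(t)$. The vector $Y=\int\bar\Q_t^{1/2}d\mathcal W(t)$ is Gaussian with the required covariance. Put $F_t=\|\Q_t^{1/2}-\bar\Q_t^{1/2}\|_F$. It\^o's formula for $\|x\|^r$ and H\"older's inequality give
\begin{equation}\label{eq:ito}
\Big\|\sum_i\Delta_i-Y\Big\|_{(r)}^2\le(r-1)\int_0^\infty\|F_t\|_{(r)}^2\,dt .
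\end{equation}

\paragraph{Bounding the integrand:}
Positive definite matrices satisfy $\|\A^{1/2}-\B^{1/2}\|_F\le\|(\A-\B)\B^{-1/2}\|_F$. To see this, use an eigenbasis of $\A$ on the left and one of $\B$ on the right, and note that $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$. Adding $\I$ to a PSD matrix moves its square root by at most $\sqrt m$ in Frobenius norm. Therefore
\[
F_t\le2\sqrt m+\big\|(\Q_t-\bar\Q_t)(\bar\Q_t+\I)^{-1/2}\big\|_F .
\]
The last matrix is a sum of independent zero-mean terms of norm at most $2$, with total variance at most $\tr\{\bar\Q_t(\bar\Q_t+\I)^{-1}\}\le m$. By (V), $\|F_t\|_{(r)}\le C\sqrt m\,r$ for every $t$.

We also have $F_t^2\le2N_t+2\E N_t$. The $j$th factorial moment of $N_t$ is at most $(\E N_t)^j$, so $\E N_t^r\le r^r\E N_t$ when $\E N_t\le1$. By~\eqref{eq:tail}, $\|F_t\|_{(r)}^2\le4re^{-t/(10r)}$ for $t\ge6r$. Splitting the integral in~\eqref{eq:ito} at $6r$ bounds its right side by $Cmr^4$.\qed

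\section{Proofs for confidence sets}

The following lemma converts a coupling into a coverage bound.

\begin{lemma}\label{lem:stab}
Let $\xi\sim N(0,\I_k)$ be independent of $T^\circ\in\R^{k\times d}$. Let $\eta,\gamma,\pi\in(0,1/2]$ satisfy $\gamma\sqrt{k+\log(1/\pi)}\le\eta$. Suppose that, with probability at least $1-\pi$, we have $\|S-\xi\|\le\eta$ and
\begin{equation}\label{eq:close}
T=\A(T^\circ+\mathbf E)\B,\qquad\|\mathbf E\|\le\eta,\quad\|\A-\I\|\le\gamma,
\end{equation}
where all singular values of $\B$ lie in $[1-\gamma,1+\gamma]$. Then
\[
\big|\PP[\LR(S,T)>q_\delta(T)]-\delta\big|\le C(d\eta+\pi).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:stab}}

\paragraph{A variational formula:}
For a unit vector $v$ and a number $u\ge0$, define
\[
\phi(v,T)=\min_{\|a\|=1}\dist(Ta,\R v),\qquad
\psi_u(s,T)=\max_{\|v\|=1}\Big\{\ip vs-\sqrt{u+\phi(v,T)^2}\Big\}.
\]
For any $z\in\R^k$,
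\[
\max_{\|v\|=1}\{\ip vs^2-\dist(z,\R v)^2\}=\lambda_{\max}(ss^T+zz^T)-\|z\|^2=\|s\|^2-\lambda_{\min}([s,z]^T[s,z]).
\]
Taking $z=Ta$ and maximizing over unit vectors $a$ gives
\begin{equation}\label{eq:var}
\LR(s,T)=\max_{\|v\|=1}\{\ip vs^2-\phi(v,T)^2\}.
\end{equation}
Thus $\psi_u(s,T)$ has the same sign as $\LR(s,T)-u$. It is continuous and decreasing in $u$.

\paragraph{Anti-concentration:}
Let $\zeta\sim N(0,\I_k)$. We claim that for all $T$, $u$, $z\in\R$ and $t>0$,
\begin{equation}\label{eq:anti}
\PP[z<\psi_u(\zeta,T)\le z+t]\le Cdt .
\end{equation}
By the singular value decomposition we may take $T$ to be diagonal. Then $\phi(v,T)$ depends on $v$ only through
\[
x(v)=\big(|v_1|,\dots,|v_d|,\|(v_{d+1},\dots,v_k)\|\big),
\]
where the last entry is omitted if $k=d$. Hence $\psi_u(\zeta,T)=\Psi(x(\zeta))$, where $\Psi$ is a maximum of affine functions whose slopes are nonnegative unit vectors. Such a slope has coordinate sum at least one, so $\Psi(x+t\mathbf 1)\ge\Psi(x)+t$. It follows that the probability in~\eqref{eq:anti} is at most the total variation distance between $x(\zeta)$ and $x(\zeta)+t\mathbf 1$. The coordinates of $x(\zeta)$ are independent chi variables, whose densities are unimodal and uniformly bounded. This proves~\eqref{eq:anti}. In particular $\LR(\zeta,T)$ has no atoms, so it exceeds $q_\delta(T)$ with probability exactly $\delta$.

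\paragraph{Perturbation:}
Let $\varrho=\sqrt k+\sqrt{2\log(1/\pi)}$, so that $\PP[\|\zeta\|>\varrho]\le\pi$. Suppose that~\eqref{eq:close} holds, $\|s'\|\le\varrho$ and $\|s-s'\|\le\eta$. We claim that, with $\eta'=C\eta$ and for all $u\ge0$,
\begin{equation}\label{eq:sand}
\psi_u(s',T^\circ)>\eta'\ \Longrightarrow\ \psi_u(s,T)>0\ \Longrightarrow\ \psi_u(s',T^\circ)>-\eta' .
\end{equation}
For the second implication, let $v$ attain $\psi_u(s,T)>0$, and let $a$ attain $\phi(v,T)$. Then $\phi(v,T)\le\|s\|\le\varrho+1$. Let $v'$ and $a'$ be the unit vectors along $\A^{-1}v$ and $\B a$. We have $\|v'-v\|\le4\gamma$ and
\[
\phi(v',T^\circ)\le\dist(T^\circ a',\R v')\le\eta+(1-\gamma)^{-2}\phi(v,T)\le\phi(v,T)+C\eta .
\]
Also $\ip{v'}{s'}\ge\ip vs-C\eta$. Since $x\mapsto\sqrt{u+x^2}$ is increasing and $1$-Lipschitz on $[0,\infty)$, we obtain $\psi_u(s',T^\circ)\ge\psi_u(s,T)-C\eta$. The first implication follows in the same way from $T^\circ=\A^{-1}(T-\A\mathbf E\B)\B^{-1}$.

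\paragraph{Critical values:}
Fix $T^\circ$, and let $p_\pm(u)=\PP[\psi_u(\zeta,T^\circ)>\pm\eta']$. These functions are continuous by~\eqref{eq:anti}. For any fixed $T$ of the form~\eqref{eq:close}, apply~\eqref{eq:sand} with $s=s'=\zeta$ and $u=q_\delta(T)$. This gives $p_+(u)\le\delta+\pi$ and $p_-(u)\ge\delta-\pi$. By~\eqref{eq:anti}, $0\le p_-(u)-p_+(u)\le Cd\eta$. Therefore $q_\delta(T)$ lies in the nonempty compact set
\[
\big\{u\in[0,q_\delta(0)]:\ |p_+(u)-\delta|\le\pi+Cd\eta,\ \ |p_-(u)-\delta|\le\pi+Cd\eta\big\}.
\]
Its smallest and largest elements $u_1$ and $u_2$ depend only on $T^\circ$. Now apply~\eqref{eq:sand} with $(s,s')=(S,\xi)$. Outside an event of probability $2\pi$,
\[
\psi_{u_2}(\xi,T^\circ)>\eta'\ \Longrightarrow\ \LR(S,T)>q_\delta(T)\ \Longrightarrow\ \psi_{u_1}(\xi,T^\circ)>-\eta' .
\]
Given $T^\circ$, the outer events have probabilities $p_+(u_2)$ and $p_-(u_1)$, by independence. The lemma follows.\qed

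\subsection{Proof of Theorem~\ref{thm:clr}}\label{app:clr}

Multiplying all $g_i$ and $G_i$ on the left by one invertible matrix multiplies $S$ and $T$ by a common orthogonal matrix, and does not change the test. So assume $\Sig=\I$. Put $\bar\tau=\min\{\tau,\sqrt{kd}\}$, so that $\Vh\preceq\bar\tau^2\,\Oh_\tau\otimes\Sh$ whenever $\Oh$ is invertible. We may assume that $\bar\tau\sqrt{mh}L^2$ is below a small constant, since otherwise the claim is trivial.

Apply Theorem~\ref{thm:main}. The matrices $\Oh$ and $\Oh_\tau$ are functions of $\Mh$. Let $\Oo$ and $\Oo_\tau$ be the same functions of $\Mo$. Set $T^\circ=D^\circ(\Oo_\tau)^{-1/2}$, or $T^\circ=0$ if this is undefined. Then $T^\circ$ is independent of $\xi$.

Work on the event of Theorem~\ref{thm:main}, intersected with $\{\|\xi\|\le C\sqrt{k+L}\}$. This has probability at least $1-2h$. On it,
\[
\|S-\xi\|\le2\omega+C\gamma\|\xi\|\le C\omega .
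\]
Formula~\eqref{eq:omega} and~\eqref{eq:cB} give $\Oh\approx_{2\gamma}\Oo$. If these matrices are singular, then $T=T^\circ=0$. Otherwise $\widehat\tau^2$ is within a factor $e^{4\gamma}$ of its counterpart for $\Mo$, so $\Oh_\tau\approx_{6\gamma}\Oo_\tau$. Then $T=\A(T^\circ+\mathbf E)\B$ with
\[
\A=\Sh^{-1/2},\qquad\mathbf E=(D-D^\circ)(\Oo_\tau)^{-1/2},\qquad\B=(\Oo_\tau)^{1/2}\Oh_\tau^{-1/2}.
\]
By~\eqref{eq:cA} and the bound on $\Vh$, we have $\|\mathbf E\|_F\le C\bar\tau\omega$. Since $\gamma\sqrt{k+L}\le C\omega$, Lemma~\ref{lem:stab} applies with parameters $(C\bar\tau\omega,\,C\gamma,\,2h)$. It bounds the coverage error by $Cd\bar\tau\omega$, and $m\le2kd$.\qed

\subsection{Proof of Corollary~\ref{cor:exog}}\label{app:exog}

In this proof constants depend on $(k,d,p,K)$, and we may assume that $n$ is large. The sample residuals do not change if $Z_i$ is replaced by $\widetilde Z_i$. After this replacement and a linear transformation, $\Sig=n\I$ and $\E[Z_iF_i^T]=0$, where $F_i=(W_i,\varepsilon_i)$. The matrix $\E[F_iF_i^T]$ is well conditioned. Let $\sigma^2=\E\varepsilon_i^2$. Unsubscripted $Z,X,F,W,\varepsilon$ denote data matrices with $n$ rows, and $P_F$ and $P_W$ denote projections onto column spaces.

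Apply Theorem~\ref{thm:main} with
\[
g_i=Z_i\varepsilon_i,\qquad G_i=(Z_iX_i^T,\ Z_iW_i^T,\ X_i,\ F_i).
\]
Here $h\asymp n^{-1/2}$ and $L\asymp\log n$. Dotted symbols $\dot U,\dot\Sig,\dot w_i,\dot D$ denote the statistics computed from the residuals. By (V), with probability at least $1-h$, the matrix $F^TF/n$ is well conditioned, $\|P_FZ\|+\|P_W\varepsilon\|\le C\sqrt L$, and
\[
\max_i\|\dot Z_i-Z_i\|+\max_i|\dot\varepsilon_i-\varepsilon_i|+\|\dot\Sig/n-\I\|+\|\Sh/n-\I\|+\big|\|\dot\varepsilon\|^2/n-\sigma^2\big|\le C\sqrt{L/n}.
\]
Work on this event and that of Theorem~\ref{thm:main}. We have $\|U\|\le C\sqrt{nL}$ and $\|\dot U-U\|=\|Z^TP_W\varepsilon\|\le CL$. It follows that
\begin{equation}\label{eq:w}
\|S-\xi\|\le C\omega,\qquad\max_i|w_i-1|\le C\sqrt{L/n},\qquad\max_i|\dot w_i-w_i|\le CL/n .
\end{equation}

If the $(X,F)$ block of $\Mo$ is singular, put $T^\circ=0$. In that case the scale matrix is singular and $T=0$. Otherwise choose $X_i'=\mathbf N(X_i-\mathbf J F_i)$, where $\mathbf N$ and $\mathbf J$ are functions of $\Mo$, so that according to $\Mo$ the vectors $X_i'$ have Gram matrix $\I$ and are orthogonal to $F_i$. Replacing $X$ by $X'$ only multiplies $T$ on the right by an orthogonal matrix, so we compute $\ddot X$, $\dot D$ and $T$ from $X'$. By~\eqref{eq:cB},
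\[
X'^TX'\approx_\gamma\I,\qquad\|P_FX'\|\le C\gamma,\qquad\ddot X^T\ddot X\approx_\gamma\I,\qquad\text{where }\ddot X=X'-P_FX' .
\]

There is a linear map $\mathcal L$, determined by $\Mo$, such that $Z_iX_i'^T-\mathcal L(G_i)$ is a linear function of $g_i$, the same for all $i$. By~\eqref{eq:ls} and~\eqref{eq:cA},
\[
\mathcal L(D)=\sum_iw_iZ_iX_i'^T,\qquad
\|\mathcal L(D)-\mathcal L(D^\circ)\|_F^2\le\omega^2\sum_i\|Z_i\|^2\|X_i'\|^2\le C\omega^2 .
\]
Since $\sum_i\dot w_i\dot Z_i\dot\varepsilon_i=0$, we have $\dot D=\sum_i\dot w_i\dot Z_i\ddot X_i^T$. Also $\dot Z^T\ddot X=Z^T\ddot X$. Hence
\[
\dot D-\mathcal L(D)=-Z^TP_FX'+\sum_i\big\{(\dot w_i-1)\dot Z_i\ddot X_i^T-(w_i-1)Z_iX_i'^T\big\}.
\]
By~\eqref{eq:w} and the Cauchy--Schwarz inequality, this has norm at most $C(\gamma\sqrt L+L/\sqrt n)\le C\omega$.

Set $T^\circ=\sigma\mathcal L(D^\circ)$, which is independent of $\xi$. Then~\eqref{eq:close} holds with
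\[
\A=(\dot\Sig/n)^{-1/2},\qquad\mathbf E=\sigma\{\dot D-\mathcal L(D^\circ)\},\qquad\B=\frac{\|\dot\varepsilon\|}{\sigma\sqrt n}(\ddot X^T\ddot X)^{-1/2}.
\]
Lemma~\ref{lem:stab} with parameters $(C\omega,C\gamma,2h)$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:scalar}}\label{app:scalar}

Let $\nu^2=\sum_iG_i^2$, $x=D/\nu$ and $\rho=\sum_ig_iG_i/(\nu\Sh^{1/2})$, with $x=\rho=0$ if $\nu=0$. Put $f=x+\rho S$, which equals $\sum_iG_i/\nu$ when $\nu>0$. The IV residuals satisfy $Z_i\widehat\varepsilon_i=g_i-G_iU/\sum_jG_j$. Direct calculation gives
\[
t_n^2=\frac{n-1}{n}\cdot\frac{S^2f^2}{x^2+(1-\rho^2)S^2},\qquad\kappa_n^{-2}=\frac{(n-1)f^2}{n-f^2}.
\]
Since $\Vh\le\nu^2$, Theorem~\ref{thm:main} shows that $(S,x,\rho)$ is within $o_p(1)$, in $\R\times[-\infty,\infty]\times[-1,1]$, of a triple whose first entry is standard normal and independent of the other two. Along a subsequence attaining the limit superior, it therefore converges in law to a triple $(\xi,x^\circ,\rho^\circ)$ with the same property.

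Where $\xi\ne0$, the formulas above extend continuously with values in $[0,\infty]$. So $(t_n,1/\kappa_n)$ converges in law to a pair $(t,|f^\circ|)$. Let $\mu=x^\circ/\rho^\circ$, with $\mu=\infty$ if $\rho^\circ=0$ or $|x^\circ|=\infty$. Dropping the term $(1-(\rho^\circ)^2)\xi^2$ from the denominator, and using $|\rho^\circ|\le1$, gives
\[
t\le|\xi(1+\xi/\mu)|,\qquad|f^\circ|\le|\mu+\xi| .
\]
The claim follows from the portmanteau theorem, the monotonicity of $\mathcal R$, and conditioning on $\mu$. Negative values of $\mu$ are covered by the symmetry of $\xi$.\qed

\subsection{Extension to unbounded moments}\label{app:lind}

Assume only~\eqref{eq:ind}, and normalize so that $\Sig=\I$. Fix $h\in(0,1/4]$. Let
\[
\lambda=\sum_i\E[\|g_i\|^2\mathbf 1\{\|g_i\|>h\}],\qquad\mu_i=\E[g_i\mathbf 1\{\|g_i\|\le h\}],
\]
so that $\sum_i\|\mu_i\|\le\lambda/h$. Using independent coins, let $g_i'=-h\mu_i/\|\mu_i\|$ with probability $\|\mu_i\|/(h+\|\mu_i\|)$, and let $g_i'=g_i\mathbf 1\{\|g_i\|\le h\}$ otherwise. The $g_i'$ have mean zero and norm at most $h$, and their total covariance is within $2\lambda$ of $\I$. They all equal $g_i$ outside an event of probability $2\lambda/h^2$.

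If $\lambda\le1/4$, Theorem~\ref{thm:clr} applies to $(g_i',G_i)$ with $2h$ in place of $h$. For the original data its bound thus increases by at most $2\lambda/h^2$. Under the Lindeberg condition, $\lambda\to0$ for each fixed $h$. Letting $n\to\infty$ and then $h\to0$ shows that the coverage tends to $1-\delta$.

\section{Proofs for the hard ensembles}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n_j\sim\mathrm{Bin}(N^2,1/N)$ be the number of treated units in group $j$, and let $s=U/N$. We have $\Sh=\Sig=N^2\I$. Treated units have $\varepsilon_i=1$, so $\sum_iG_ig_i^T=\operatorname{diag}(n_j)$ and $\Vh\preceq\operatorname{diag}(n_j)$. Hence
\[
D_j+s_j=n_j+s_j(1-n_j/N).
\]
By the Cauchy--Schwarz inequality, the last term has mean absolute value at most $N^{-1/2}$. By Markov's inequality, with probability at least $3/4$,
\[
\sum_j|s_j(1-n_j/N)|\le8k/\sqrt N\qquad\text{and}\qquad\sum_jn_j\le8kN .
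\]
Suppose that these bounds and~\eqref{eq:cA} hold. Then $\|s-\xi\|_1\le\omega\sqrt k\le c_1k$. Testing the second bound in~\eqref{eq:cA} on a sign vector gives $\|D-D^\circ\|_1\le\omega\sqrt{8kN}\le3c_1k$. Therefore
\begin{equation}\label{eq:lat}
\sum_j\dist(D_j^\circ+\xi_j,\mathbb Z)\le(4c_1+8/\sqrt N)\,k<k/64
\end{equation}
for suitable $c_1$ and $N_0$.

On the other hand, given $D^\circ$, the fractional part of $D_j^\circ+\xi_j$ has density at most $2$. So each distance in~\eqref{eq:lat} is at most $1/32$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ more than half of the distances exceed $1/32$, which contradicts~\eqref{eq:lat}. Thus~\eqref{eq:cA} fails with probability at least $1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Both parts start from~\eqref{eq:groups} with $N\to\infty$, and in both $\|S\|^2$ converges in law to $\chi^2_k$.

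\paragraph{Part (a):}
Modify two units in each group. The first has $X_i=1$, and its error equals $1/N$ with probability $N/(N+1)$ and $-1$ otherwise. The second has $X_i=-1$ and $\varepsilon_i=0$. All other units have $X_i=0$. Conditions~\eqref{eq:ass} hold with $h=O(1/N)$.

With probability tending to one, the first unit in every group has error $1/N$. Then $\sum_iG_i=0$, $\sum_iG_ig_i^T=\I/N$, and $\Sh$ is a multiple of $\I$. So $D$ is a nonzero multiple of $U\ne0$, and the score statistic equals $\|S\|^2$.

\paragraph{Part (b):}
Let $X_i=U_j$ for every unit $i$ in group $j$. Then $\Sh=N^2\I$ and $D_j=N^2U_j(1-U_j^2/N^4)$. With probability tending to one, $0<\Oh_\tau\le k\Oh\le\|U\|^2$. Since $\|U\|=O_p(N)$, we have $\|T\|\to\infty$, and the angle between $T$ and $S$ tends to zero, both in probability. Taking $v=T/\|T\|$ in~\eqref{eq:var} gives $\LR(S,T)=\|S\|^2-o_p(1)$.

Formula~\eqref{eq:var} also shows that $\LR(\zeta,te_1)\to\zeta_1^2$ as $t\to\infty$. Hence $q_\delta(T)\to r_\delta^2$ in probability, and the claim follows.\qed

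\section{Some auxiliary results}\label{app:aux}

\paragraph{(V) Vector Bernstein inequality~\cite{Pin}.}
Let $Y_i$ be independent zero-mean elements of a Euclidean space, with $\|Y_i\|\le B$ and $\sum_i\E\|Y_i\|^2\le\sigma^2$. For $t\ge1$, with probability at least $1-2e^{-t}$,
\[
\Big\|\sum_iY_i\Big\|\le C(\sigma\sqrt t+Bt).
\]
Consequently $\|\sum_iY_i\|_{(r)}\le C(\sigma\sqrt r+Br)$ for $r\ge2$.

\paragraph{(M) Matrix Bernstein inequality~\cite{Tro}.}
Let $\A$ be a fixed PSD $m\times m$ matrix. Let $\A_i$ be independent, with $0\preceq\A_i\preceq B\A$ and $\sum_i\E\A_i\preceq\A$. For $t\ge1$, with probability at least $1-2me^{-t}$,
\[
\pm\sum_i(\A_i-\E\A_i)\preceq C(\sqrt{Bt}+Bt)\,\A .
\]
This is Theorem~1.4 of~\cite{Tro} after conjugating by $\A^{-1/2}$ on the range of $\A$. The centered summands then have norm at most $B$, and their variance parameter is at most $B$.

\end{document}
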